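# A Short Convergence Proof of Gradient Descent for Symmetric Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Best rank-one approximation is the basic step in the greedy decomposition of a symmetric tensor. Cai, Liu and Wang proved that, for an orthogonally decomposable tensor of order 3, gradient descent from an averaged random initialization converges linearly to this approximation with high probability. In this paper, we give a short and self-contained proof of their theorem. We exhibit one explicit function that shrinks by a fixed factor at every iteration, so neither a division into stages nor a Hessian estimate is needed. The proof also gives more. The original iteration bound is polynomial in the rank and the condition number, while ours is logarithmic in the rank and independent of the condition number.

**AMS subject classifications:** 15A69, 65F15, 90C26

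**Key words:** Gradient descent, symmetric tensor decomposition, best rank-one approximation, Lyapunov function, linear convergence.

## 1 Introduction

The canonical polyadic (CP) decomposition writes a tensor as a sum of rank-one terms, much as the singular value decomposition does for a matrix [6]. A common way to compute it is greedy: one finds a best rank-one approximation, removes it, and continues with the remainder. This paper is about the rank-one step.

We begin with some notation. For $\mathbf z\in\mathbb R^n$, let $\|\mathbf z\|$ be the Euclidean norm and $\mathbf z^{\otimes3}=\mathbf z\otimes\mathbf z\otimes\mathbf z$. Throughout the paper,

$$\mathcal A=\sum_{i=1}^r\mathbf x_i^{\otimes3},\qquad \|\mathbf x_1\|>\|\mathbf x_2\|\ge\cdots\ge\|\mathbf x_r\|>0,$$

where $\mathbf x_1,\dots,\mathbf x_r\in\mathbb R^n$ are pairwise orthogonal. The *condition number* and the *gap* of $\mathcal A$ are

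$$\kappa=\frac{\|\mathbf x_1\|^3}{\|\mathbf x_r\|^3},\qquad \delta=\frac{\|\mathbf x_1\|^6-\|\mathbf x_2\|^6}{3\|\mathbf x_1\|^6}\in\Big(0,\frac13\Big).$$

As in [3], the definition of $\delta$ presupposes $r\ge2$. A best symmetric rank-one approximation of $\mathcal A$ in the Frobenius norm is obtained by minimizing

$$f(\mathbf z)=\frac16\|\mathcal A-\mathbf z^{\otimes3}\|_F^2=\frac16\Big(\|\mathcal A\|_F^2-2\sum_{i=1}^r(\mathbf x_i^T\mathbf z)^3+\|\mathbf z\|^6\Big).\tag{1.1}$$

Since $\sum_i(\mathbf x_i^T\mathbf z)^3\le\|\mathbf x_1\|^3\|\mathbf z\|^3$, we have $6f(\mathbf z)\ge\|\mathcal A\|_F^2-\|\mathbf x_1\|^6=6f(\mathbf x_1)$. Thus $\mathbf x_1$ is a global minimizer. The gradient is

$$\nabla f(\mathbf z)=\|\mathbf z\|^4\mathbf z-\sum_{i=1}^r(\mathbf x_i^T\mathbf z)^2\mathbf x_i.\tag{1.2}$$

Many iterative methods have been studied for this nonconvex problem and its relatives. Kolda and Mayo [7] proved that a shifted power method converges to a tensor eigenpair. Anandkumar et al. [1, Lemma 5.1] showed that the tensor power method converges quadratically to the factor with the largest weighted initial coordinate. Anandkumar, Jain, Shi and Niranjan [2] followed power iterations with a locally convergent gradient method. Ma, Guo and Fattahi [8] analyzed gradient descent for an overparameterized orthogonal decomposition from a suitably prepared initial point. For phase retrieval, Chen et al. [4] followed the ratio of the signal component to the remaining components until the iterates enter a local region. For matrices, Jedra and Shah [5] observed that gradient descent with an adaptive step size acts on the length of the iterate like Heron's square root method.

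The closest work is that of Cai, Liu and Wang [3], who designed an initialization from which gradient descent for (1.1) reaches $\mathbf x_1$ with high probability. To our knowledge, theirs is the only proof of this result so far. It has two stages. The first takes five steps, in which the iterates are bounded from above and below and several hitting times are estimated case by case. The second uses local strong convexity, which is established by a separate perturbation analysis of the Hessian.

Our contribution has two parts. First, we replace both stages by a single one-step inequality, and so prove the main theorem [3, Theorem 3.1] in full. Second, we reduce the number of iterations to $O(\log(r/\gamma))$ for relative accuracy $\gamma$, when the step parameter, $\delta$ and $\|\mathbf x_1\|$ are fixed. The initialization is treated in Section 2, the results are stated in Section 3, and the one-step inequality is proved in Section 4.

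The algorithm, its expression in coordinates, the treatment of the initial gap and the monotonicity of the coordinate ratios are due to [3], and we rederive what we need. That paper also applies the inequality of arithmetic and geometric means (AM–GM) to the leading coordinate. Weighted coordinate ratios appear earlier in [1]. The new ingredient is the Lyapunov function (3.4), with the cancellation (4.4) behind it.

## 2 Location of the initial guess

In this section, we show that the initial guess of [3] lies, with high probability, in a cone on which the first factor dominates. Put $\mathbf u_i=\mathbf x_i/\|\mathbf x_i\|$ and $\lambda_i=\|\mathbf x_i\|^3/\|\mathbf x_1\|^3$. Let $\mathcal C$ be the set of vectors

$$\mathbf z=a\|\mathbf x_1\|\Big(\mathbf u_1+\sum_{i=2}^rt_i\mathbf u_i\Big),\qquad a>0,\quad 0\le\lambda_it_i<1\quad(2\le i\le r).\tag{2.1}$$

We use $(a,t_2,\dots,t_r)$ as coordinates on $\mathcal C$, so that $\mathbf x_1$ corresponds to $(1,0,\dots,0)$.

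Let $\mathbf w_1,\dots,\mathbf w_L$ be independent and uniformly distributed on the sphere of radius $1/\sqrt n$ in $\mathbb R^n$. The initial guess is

$$\mathbf z_0=\frac1L\sum_{\ell=1}^L\big(\mathbf w_\ell-n^2\nabla f(\mathbf w_\ell)\big).\tag{2.2}$$

**Theorem 2.1** (Initial Guess)**.** *With probability at least $1-2re^{-L\delta^2/16}$, the vector $\mathbf z_0$ belongs to $\mathcal C$ and its coordinates satisfy*

$$\frac23\|\mathbf x_1\|^2\le a\le\frac43\|\mathbf x_1\|^2,\qquad t_i\le2,\qquad\lambda_it_i\le1-\delta\qquad(2\le i\le r).\tag{2.3}$$

*Proof.* Since $n^2\|\mathbf w_\ell\|^4=1$, formula (1.2) gives

$$\mathbf z_0=\sum_{i=1}^r\xi_i\|\mathbf x_i\|^3\mathbf u_i,\qquad\xi_i=\frac1L\sum_{\ell=1}^Ln^2(\mathbf u_i^T\mathbf w_\ell)^2.$$

Suppose that $|\xi_i-1|\le\delta$ for all $i$. Then $a=\xi_1\|\mathbf x_1\|^2$ and $t_i=\lambda_i\xi_i/\xi_1>0$. The first two bounds in (2.3) follow from $\delta\le1/3$ and $\lambda_i\le1$. For $i\ge2$ we have $\lambda_i^2\le1-3\delta$, so

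$$\lambda_it_i\le\frac{(1-3\delta)(1+\delta)}{1-\delta}\le1-\delta.$$

The probability is bounded by the standard Chernoff argument. Each $\xi_i$ is the average of $L$ independent copies of $X=n^2(\mathbf u_i^T\mathbf w_1)^2$. Let $\mathbf g\sim\mathcal N(\mathbf 0,I_n)$ be independent of $X$. By rotation invariance, $X\|\mathbf g\|^2/n$ is distributed as the square of a standard normal variable. Hence $\mathbb EX=1$. Jensen's inequality gives $\mathbb E(\|\mathbf g\|^2/n)^m\ge1$, and therefore $\mathbb EX^m\le(2m-1)!!\le2^{m-1}m!$ for $m\ge1$. For $|s|\le1/4$ we obtain

$$\mathbb Ee^{sX}\le1+s+\frac12\sum_{m\ge2}(2|s|)^m\le1+s+4s^2\le e^{s+4s^2}.$$

Markov's inequality with $s=\pm\delta/8$ yields $\mathbb P(|\xi_i-1|>\delta)\le2e^{-L\delta^2/16}$. A union bound over $i$ finishes the proof. □

## 3 Gradient descent converges linearly from the first step

The algorithm of [3] starts from (2.2) and iterates

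$$\mathbf z_{k+1}=\mathbf z_k-\mu_k\nabla f(\mathbf z_k),\qquad1-\mu_k\|\mathbf z_k\|^4=\theta,\tag{3.1}$$

with a fixed parameter $\theta$. We write $\tau=1-\theta$. Our main result is the following.

**Theorem 3.1** (Global Linear Convergence)**.** *Let $\theta\in[2/3,1)$, and set*

$$\rho_\theta=\sqrt{\frac{1+\theta}2},\qquad B=\max\{\|\mathbf x_1\|^2,\|\mathbf x_1\|^{-4}\},\qquad K=\frac{352\,r^3B}{\delta^2}.$$

*With probability at least $1-2re^{-L\delta^2/16}$, the sequence given by (2.2) and (3.1) is well defined and*

$$\|\mathbf z_k-\mathbf x_1\|\le K\rho_\theta^{\,k}\,\|\mathbf x_1\|,\qquad\forall k\ge0.\tag{3.2}$$

This contains the theorem of Cai, Liu and Wang, which we now state and deduce with explicit constants.

**Corollary 3.1** ([3, Theorem 3.1])**.** *Let $0<\gamma\le\min\{0.01,0.15\kappa^{-1}\}$. There are positive constants $C_\delta$, $c_\delta$, $C_{\theta,\delta}$, $C_{\theta,\|\mathbf x_1\|}$ and $\theta_\gamma,\rho_\theta\in(0,1)$, each determined by its subscripts, with the following property. If $L\ge C_\delta n$ and $\theta\in(\theta_\gamma,1)$, then with probability at least $1-e^{-c_\delta n}$,*

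$$\|\mathbf z_k-\mathbf x_1\|\le\gamma\rho_\theta^{\,k-T_\gamma}\|\mathbf x_1\|,\qquad\forall k\ge T_\gamma,$$

*where*

$$T_\gamma=C_{\theta,\delta}\,r^{2.1}\kappa^{4.2}(\log\gamma^{-1}+\log r+\log\kappa)+C_{\theta,\|\mathbf x_1\|}\gamma^{-1}(\log r+\log\kappa).$$

*Proof.* Take $\rho_\theta$ from Theorem 3.1, and let

$$\theta_\gamma=\frac23,\quad C_\delta=\frac{32}{\delta^2},\quad c_\delta=1,\quad C_{\theta,\delta}=\frac4\tau\Big(3+2\log\frac{352}{\delta^2}\Big),\quad C_{\theta,\|\mathbf x_1\|}=\frac8\tau\log(2B).$$

Since $r\le n$, the failure probability is at most $2ne^{-2n}\le e^{-n}$. Since $2\log r\ge1$ and $B,\kappa,\gamma^{-1}\ge1$,

$$T^*:=\frac4\tau\log\frac K\gamma\le C_{\theta,\delta}(\log\gamma^{-1}+\log r)+C_{\theta,\|\mathbf x_1\|}\log r\le T_\gamma.$$

Finally, $\rho_\theta=(1-\tau/2)^{1/2}\le e^{-\tau/4}$ gives $K\rho_\theta^{T_\gamma}\le K\rho_\theta^{T^*}\le\gamma$, and the claim follows from (3.2). □

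The same proof works for every $\gamma\in(0,1)$ and allows $T_\gamma$ to be replaced by $T^*$, which does not involve $\kappa$.

To prove Theorem 3.1, we associate with each $\mathbf z\in\mathcal C$ the quantities

$$S=1+\sum_{i=2}^rt_i^2,\qquad W=\sum_{i=2}^r\Big(\frac{t_i}{1-\lambda_it_i}\Big)^2,\qquad P=\max\{aS^2,a^{-2}\}.\tag{3.3}$$

Here $W\ge S-1\ge0$ measures the error in direction, and $P\ge1$ is large when $\mathbf z$ is too long or too short. The difficulty is that the direction barely moves when $\mathbf z$ is long. In that situation, however, $P$ decreases, and the product $PW$ turns out to contract at a uniform rate. This leads to the Lyapunov function

$$E(\mathbf z)=(P-1)+4PW\ge0.\tag{3.4}$$

**Theorem 3.2** (One-Step Contraction)**.** *Let $\theta\in[2/3,1)$, $\mathbf z\in\mathcal C$ and $\mathbf z^+=\mathbf z-\tau\|\mathbf z\|^{-4}\nabla f(\mathbf z)$. Then $\mathbf z^+\in\mathcal C$ and*

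$$E(\mathbf z^+)\le\frac{1+\theta}2E(\mathbf z).\tag{3.5}$$

*Moreover,*

$$\|\mathbf z-\mathbf x_1\|^2\le E(\mathbf z)\big(1+E(\mathbf z)\big)\|\mathbf x_1\|^2.\tag{3.6}$$

*Proof.* See Section 4. □

*Proof of Theorem 3.1.* On the event of Theorem 2.1, the quantities (3.3) at $\mathbf z_0$ satisfy

$$S\le4r,\qquad P\le22r^2B,\qquad1+4W\le16r\delta^{-2}.$$

Hence $1+E(\mathbf z_0)=P(1+4W)\le K$. By Theorem 3.2, every $\mathbf z_k$ lies in $\mathcal C$, so it is nonzero, and $E(\mathbf z_k)\le\rho_\theta^{2k}E(\mathbf z_0)$. Therefore $E(\mathbf z_k)(1+E(\mathbf z_k))\le K^2\rho_\theta^{2k}$, and (3.6) gives (3.2). □

**Remark 3.1.** The order $\tau^{-1}\log(r/\gamma)$ of $T^*$ cannot be improved for $\gamma\le0.01$. Take $\|\mathbf x_1\|=1$ and $\|\mathbf x_i\|^3=1/2$ for $i\ge2$, so that $\delta=1/4$. By (1.2) and (3.1), $\mathbf u_i^T\mathbf z_{k+1}\ge\theta\,\mathbf u_i^T\mathbf z_k$. On the event that $|\xi_i-1|\le\delta$ for all $i$, it follows that $\|\mathbf z_k-\mathbf x_1\|\ge\frac38\sqrt{r-1}\,\theta^k$. Since $\log\theta^{-1}\le3\tau/2$, accuracy $\gamma$ requires

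$$k\ge\frac2{3\tau}\log\frac{3\sqrt{r-1}}{8\gamma}.$$

## 4 Proof of Theorem 3.2

A superscript $+$ denotes the value of a quantity at $\mathbf z^+$. Recall that $0<\tau\le1/3$. Put

$$U=aS^2,\qquad V=a^{-2},\qquad Q=\min\{U,V\},\qquad p=\frac{\tau V}{\theta U+\tau V}\in(0,1),$$

so that $P=\max\{U,V\}$, and write $q_i=\lambda_it_i$.

We insert (2.1) into (1.2) and use $\|\mathbf z\|^2=a^2S\|\mathbf x_1\|^2$. With the convention $t_1=q_1=1$, this gives

$$\mathbf z^+=a\|\mathbf x_1\|\sum_{i=1}^rt_i\Big(\theta+\tau q_i\frac VU\Big)\mathbf u_i.$$

In coordinates,

$$a^+=a\Big(\theta+\tau\frac VU\Big),\qquad t_i^+=t_i\big(1-p(1-q_i)\big)\qquad(2\le i\le r).\tag{4.1}$$

**Step 1.** We estimate the direction. By (4.1), $a^+>0$ and $0\le t_i^+\le t_i$. Thus $\mathbf z^+\in\mathcal C$ and $S^+\le S$. For $i\ge2$, (4.1) also gives $1-q_i^+=(1-q_i)(1+pq_i)$, so

$$\frac{t_i^+}{1-q_i^+}=\Big(1-\frac p{1+pq_i}\Big)\frac{t_i}{1-q_i}\le\Big(1-\frac p2\Big)\frac{t_i}{1-q_i}.$$

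Squaring and summing over $i$, we get

$$W^+\le e^{-p}W.\tag{4.2}$$

**Step 2.** We estimate the length. From (4.1), $S^+\le S$ and two applications of the weighted AM–GM inequality,

$$\begin{aligned}U^+&\le a^+S^2=(1-\tau)U+\tau V,\\ V^+&=V\Big(\theta+\tau\frac VU\Big)^{-2}\le U^{2\tau}V^{1-2\tau}\le2\tau U+(1-2\tau)V.\end{aligned}$$

Both right-hand sides are convex combinations of $U$ and $V$, and all four weights are at least $\tau$ because $\tau\le1/3$. Each is therefore at most $\theta P+\tau Q$. The definition of $p$ gives $\tau Q\le pP$, and so

$$P^+\le\theta P+\tau Q\le(1-\tau+p)P\le e^{p-\tau}P.\tag{4.3}$$

**Step 3.** We combine the two estimates. When (4.2) and (4.3) are multiplied, $p$ cancels:

$$P^+W^+\le e^{-\tau}PW\le\Big(1-\frac{5\tau}6\Big)PW.\tag{4.4}$$

The last inequality uses $e^{-\tau}\le1-\tau+\tau^2/2$ and $\tau\le1/3$. The identity $U^2V=S^4$ shows that $Q\le S^{4/3}\le P$. By the mean value theorem and $0\le S-1\le W$,

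$$Q-1\le S^{4/3}-1\le\frac43S^{1/3}(S-1)\le\frac43PW.$$

Together with (4.4) and the first inequality in (4.3), this yields

$$\begin{aligned}E(\mathbf z^+)&\le\theta(P-1)+\tau(Q-1)+\Big(4-\frac{10\tau}3\Big)PW\\&\le(1-\tau)(P-1)+(4-2\tau)PW\le\Big(1-\frac\tau2\Big)E(\mathbf z),\end{aligned}$$

which is (3.5).

It remains to check (3.6). We have $a\le P$ and $1/a\le\sqrt P\le P$, so $|a-1|\le P-1$. Consequently,

$$\frac{\|\mathbf z-\mathbf x_1\|^2}{\|\mathbf x_1\|^2}=(a-1)^2+a^2(S-1)\le(P-1)^2+P^2W\le P\,E(\mathbf z).$$

Since $P\le1+E(\mathbf z)$, we obtain (3.6). □

## 5 Conclusions

We have proved the global convergence theorem of Cai, Liu and Wang from a scalar Chernoff bound and one deterministic inequality. The inequality holds on the whole cone $\mathcal C$, so the argument needs no hitting times and none of the landscape results of [3]. It covers every $\theta\in[2/3,1)$, and its iteration bound has the optimal order in the rank, the accuracy and the step parameter for this algorithm. The proof relies on exact orthogonality, and a natural next question is whether a similar Lyapunov function exists for perturbed tensors.
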